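# Non-Parametric Localization of Multiple Sources from One Pair of Singular Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information carried by the best rank-one approximation of a multi-source energy field is examined. The sources share an unknown propagation law, assumed only to be non-increasing, Lipschitz, and of bounded range. It is shown that, for any number of sources, the rank-one approximation generically determines every location, every relative power, and the entire law, provided that the sources satisfy a connectivity condition. The inverse map is Lipschitz in the locations and powers. As a consequence, an estimator that retains only the dominant singular value and vectors of a matrix of $M$ noisy samples localizes all the sources with squared error $\mathcal O(\log M/M)$. No genericity is needed for sources aligned with an axis. For a single source, uniqueness holds among all square-integrable radial fields.

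## I. Introduction

Energy measurements are often the only data from which emitters can be located. Under water or in the atmosphere, the law by which energy decays with distance is seldom known. Non-parametric methods therefore assume little more than that the law is decreasing.

One family of such methods arranges the measurements in a matrix according to position. Early results required a decomposable field [2], [3]. Chen and Mitra [1] showed that, for one source and any decreasing law, the dominant singular vectors are unimodal and peak at the source. With several sources, these vectors mix all the contributions. Chen and Mitra accordingly rotated the axes to align two sources of equal power. For $K$ sources they proposed a rank-$K$ unimodality-constrained factorization, whose justification was left open. Later work improved the construction of the matrix [4] or separated emitters using several frequency bands [5]. Apart from the aligned pair, the factorization methods known to us spend at least one rank-one factor on each source.

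This paper asks what is lost when the aggregate field is replaced by its best rank-one approximation. We find that, generically, *nothing* is lost. At suitably chosen high frequencies, the two singular vectors behave like one unknown pulse passed through two sparse channels. The delays of the channels are the horizontal and vertical coordinates of the sources, and the pulse can be eliminated.

Several ingredients have precedents. Eliminating a common input is the cross-relation method of blind channel identification [6], applied to sparse channels in [7], [8]. Eliminating an even pulse by reflection appears in [9], and matching projections by their weights appears in [10]. Those works start from exact convolutions. Singular vectors instead solve an eigenvalue problem, and our main technical step is to extract exact cross-relations from it.

The contributions are as follows:

- We prove that one pair of singular vectors, with its singular value, identifies $K$ generic connected sources and their law, for every $K$. The same holds for every configuration aligned with an axis.
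- We prove Lipschitz stability and a squared error bound $\mathcal O(\log M/M)$ for generic connected sources. Under the same sampling and a fixed noise level, the bound in [1, Theorem 2] is $\mathcal O(M^{-1/2})$ and covers one source.
- We show that every square-integrable radial function on the plane is determined by its best rank-one approximation.

Section II gives the model, and Section III establishes the cancellation property. Sections IV, V, and VI treat a single source, aligned sources, and the general case. Section VII concludes.

*Notation:* The Fourier transform is $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$, and $\|f\|_\circ=\sup_\xi|\hat f(\xi)|$. Random quantities are set in sans-serif type where possible. An *exponential sum* is a finite sum $\sum_j d_je^{-i\xi t_j}$ with real $t_j$. The constant $C$ may change from line to line.

## II. System Model

We follow the geometry of [1]. A model $\vartheta$ consists of:

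- locations $s_k=(x_k,y_k)$ with $\|s_k\|\le L/4$, for $k=1,\dots,K$;
- powers $\alpha_k\ge0$, normalized by $\sum_k\alpha_k=1$;
- a non-increasing, $K_h$-Lipschitz law $h:[0,\infty)\to[0,\infty)$ that vanishes on $[L/4,\infty)$.

The constants $K$, $L$, and $K_h$ are arbitrary. The set $\Theta$ of models is compact under uniform convergence of the laws, and it includes models with fewer than $K$ sources. The true model has distinct locations, positive powers, and range $R=\sup\{d:h(d)>0\}>0$.

The energy field is
$$F(x,y)=\sum_{k=1}^K\alpha_k\,h\big(\|(x,y)-s_k\|\big).\tag{1}$$
It is the continuous counterpart of the signature matrix in [1]. It acts on $L^2(\mathbb R)$ by $(Ff)(x)=\int F(x,y)f(y)dy$.

**Definition 1** (Signature). A *signature* of $F$ is a triple $(\sigma,u,v)$, where $\sigma$ is the largest singular value of $F$ and $u,v$ are real unit vectors with
$$Fv=\sigma u,\qquad F^{\mathrm T}u=\sigma v.$$

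Equivalently, $\sigma u(x)v(y)$ is a best rank-one approximation of $F$. Unlike the signature vectors in [1], $u$ and $v$ belong to the aggregate field. They are Lipschitz and compactly supported, so $\hat u$ and $\hat v$ are integrable.

**Definition 2** (Identifiability). A model $\tilde\vartheta\in\Theta$ with field $\tilde F$ is *consistent* if $\tilde Fv=\sigma u$ and $\tilde F^{\mathrm T}u=\sigma v$. The true model is *identifiable* if it is the only consistent model, up to relabeling the sources.

In particular, every model with the same best rank-one approximation is consistent.

## III. Localization Based on Cancellation

In this section, we first show that every source leaves a trace in the signature. We then eliminate the unknown law.

### A. The Positivity Property

Join sources $k$ and $l$ if $|x_k-x_l|<2R$ or $|y_k-y_l|<2R$. The sources are *connected* if the resulting graph is connected.

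**Proposition 1** (Positive Signature). *For connected sources, $\sigma$ is simple. The functions $u,v$ can be chosen non-negative, and then $u(x_k)>0$ and $v(y_k)>0$ for all $k$.*

*Proof:* See Appendix A. ∎

We make this choice of sign from now on.

### B. The Cancellation Property

Let $g(r)=\iint h(\|(x,y)\|)e^{-irx}dx\,dy$, and write $\rho=\sqrt{\xi^2+\eta^2}$. Fourier inversion of $v$ and radial symmetry give
$$\widehat{Fv}(\xi)=\sum_k\alpha_ke^{-i\xi x_k}\,\frac1{2\pi}\int g(\rho)\,e^{i\eta y_k}\hat v(\eta)\,d\eta.\tag{2}$$
The same formula holds for $F^{\mathrm T}u$ with the axes exchanged.

If $g(\rho)$ could be replaced by $g(\xi)$, we would obtain $\sigma\hat u=Pg$ and $\sigma\hat v=Qg$, where
$$P(\xi)=\sum_kp_ke^{-i\xi x_k},\qquad Q(\xi)=\sum_kq_ke^{-i\xi y_k},\tag{3}$$
with $p_k=\alpha_kv(y_k)$ and $q_k=\alpha_ku(x_k)$. The replacement is not exact, and $g$ may oscillate or decay faster than any power. Nevertheless, its algebraic consequences hold exactly.

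For another model $\tilde\vartheta$, define $\tilde P,\tilde Q$ by (3), using its sources and the same $u,v$.

**Theorem 1** (Cancellation of the Law). *Suppose that the true sources are connected and $\tilde\vartheta$ is consistent. Then $\tilde P$ and $\tilde Q$ are nonzero, and for all $\xi$,*
$$P(\xi)\tilde Q(\xi)=Q(\xi)\tilde P(\xi),\tag{4}$$
$$P(\xi)\tilde P(-\xi)=P(-\xi)\tilde P(\xi).\tag{5}$$
*If the two models have the same locations and powers, then $\tilde h=h$.*

*Proof:* See Appendix B. ∎

## IV. Special Case I: Single Source

For one source, [1] reads the location from the signature. The signature also determines the law, and in this case none of the restrictions of Section II is needed.

**Theorem 2** (Radial Fields). *Let $F,\tilde F\in L^2(\mathbb R^2)$ be real and nonzero, each radially symmetric about some point. If they have a common signature, then $F=\tilde F$.*

*Proof:* See Appendix C. ∎

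**Remark 1.** Christ [11] showed that a nearly radial product function is nearly Gaussian. Theorem 2 applies however poor the rank-one approximation is. Its closest analogue is the theory of dominant Schmidt pairs of Hankel operators on the Hardy space [12], [13]. A radial kernel gives a Hankel form on a Dirichlet-type space instead, which we handle by a norm identity of Carleson's type [14].

## V. Special Case II: Aligned Sources

The two-source method of [1] works in a coordinate system where the sources are aligned with an axis. It assumes equal powers and neglects the minor singular components. Once such a coordinate system is given, identifiability requires neither step.

**Theorem 3** (Aligned Sources). *If $y_1=\dots=y_K$, then the model is identifiable, whatever the number, spacing, and powers of the sources.*

*Proof:* See Appendix D. ∎

The competing models are not assumed to be aligned.

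## VI. General Case: Arbitrary Number of Sources

We first establish uniqueness, then stability, and finally an error bound for noisy samples.

### A. Identifiability

Let $X=\{x_k\}$ and $Y=\{y_k\}$. Sums and differences of sets are taken elementwise. Consider the following conditions.

- **(C1)** The sources are connected.
- **(C2)** $|X|=|Y|=K$, and $(X+X-X-X)\cap(Y+Y-Y-Y)=\{0\}$.
- **(C3)** The numbers $\gamma_k=\alpha_ku(x_k)v(y_k)$ are distinct.

Condition (C2) holds for all locations outside finitely many hyperplanes of $\mathbb R^{2K}$. Condition (C3) is also generic.

**Proposition 2** (Generic Powers). *Fix any law and locations satisfying (C1). Then (C3) holds on an open set of power vectors of full measure in the simplex.*

**Theorem 4** (Identifiability from One Singular Pair). *Under (C1)–(C3), the model is identifiable.*

*Proof:* See Appendix E for both statements. ∎

### B. Stability

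Define the model error
$$\Delta(\tilde\vartheta)=\min_{\tau}\sum_k\big(\|\tilde s_{\tau(k)}-s_k\|+|\tilde\alpha_{\tau(k)}-\alpha_k|\big)+\sup_{r\in\mathbb R}|\tilde g(r)-g(r)|,$$
where $\tau$ ranges over permutations. Define the residual
$$\mathcal R(\tilde\vartheta)=\|\tilde Fv-\sigma u\|_\circ+\|\tilde F^{\mathrm T}u-\sigma v\|_\circ .$$

**Theorem 5** (Lipschitz Stability). *Under (C1)–(C3), there is a constant $C$ such that $\Delta(\tilde\vartheta)\le C\,\mathcal R(\tilde\vartheta)$ for all $\tilde\vartheta\in\Theta$.*

*Proof:* See Appendix F. ∎

If $\tilde\vartheta$ has signature $(\tilde\sigma,\tilde u,\tilde v)$, then $\tilde Fv-\sigma u=\tilde F(v-\tilde v)+\tilde\sigma\tilde u-\sigma u$, and similarly for the transpose. Hence
$$\Delta(\tilde\vartheta)\le C\big(|\tilde\sigma-\sigma|+\|\tilde u-u\|_2+\|\tilde v-v\|_2\big).$$

### C. Squared Error Bound

We use the conservative construction of [1]. Divide $[-L/2,L/2]^2$ into $M=N^2$ equal square cells, and measure $F$ at one arbitrary fixed point of each. The additive noises $\mathsf n_{jl}$ are independent, have zero mean, and satisfy $|\mathsf n_{jl}|\le\bar\sigma_{\mathrm n}$.

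Let $\mathsf H$ be $L/N$ times the matrix of measurements, with rows indexed by $x$. Let $\lambda$ be its largest singular value. Let $\mathsf u,\mathsf v$ be the step functions whose values are $\sqrt{N/L}$ times the entries of its dominant singular vectors. The estimator keeps only these $2N+1$ numbers and solves
$$\mathscr P:\quad\underset{\tilde\vartheta\in\Theta}{\text{minimize}}\quad\|\tilde F\mathsf v-\lambda\mathsf u\|_\circ+\|\tilde F^{\mathrm T}\mathsf u-\lambda\mathsf v\|_\circ .$$
A minimizer exists by compactness.

**Theorem 6** (Squared Error Bound). *Assume (C1)–(C3). For all large $M$, with probability at least $1-1/M$, every minimizer of $\mathscr P$ satisfies, after relabeling,*
$$\sum_k\big(\|\tilde s_k-s_k\|^2+|\tilde\alpha_k-\alpha_k|^2\big)\le C\,\frac{\log M}{M},$$
$$\int_{\mathbb R^2}\big|\tilde h(\|z\|)-h(\|z\|)\big|^2dz\le C\sqrt{\frac{\log M}{M}}.$$
*The constant depends only on the true model, $\Theta$, and $\bar\sigma_{\mathrm n}$.*

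*Proof:* See Appendix G. ∎

### D. Discussions

*Scaling Law:* Up to the logarithm, the locations are estimated at the parametric rate $1/M$, although the law is unknown and all but one singular component is discarded. For one source without noise, the bound $\mathcal O(M^{-1.5})$ in [1] is smaller than ours.

*Connectivity:* Condition (C1) cannot be dropped. If two sources are more than $2R$ apart in both coordinates, then $F$ is a direct sum. When their powers differ, small movements of the weaker source leave the signature unchanged.

*Mirror Ambiguity:* Condition (C3) cannot be dropped either. Take two connected sources of equal power at $\pm(a,b)$, with $ab\ne0$. Since $F(-x,-y)=F(x,y)$, Proposition 1 makes $u$ and $v$ even. The different field $F(-x,y)$ then has the same signature.

*Limitations:* The stability constant comes from a compactness argument and is not explicit. Problem $\mathscr P$ is non-convex, and we do not give an efficient algorithm for it. The multi-source results use the bounded range of the law.

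## VII. Conclusions

This paper studied what one pair of singular vectors reveals about an energy field. For generic connected sources, and for all sources aligned with an axis, the pair and its singular value determine the locations, the powers, and the propagation law. In the generic case the recovery is stable and gives a nearly parametric localization rate. The rank of the approximation needed for localization therefore does not grow with the number of sources.

## Appendix A: Proof of Proposition 1

This is a Perron–Frobenius argument. Let $I_k=(x_k-R,x_k+R)$ and $J_k=(y_k-R,y_k+R)$. Then $u$ vanishes outside $\bigcup I_k$, and $v$ vanishes outside $\bigcup J_k$. Signature pairs are the maximizers of $\iint Fuv$ over unit vectors. Since $F\ge0$, if $(u,v)$ is such a pair, so is $(|u|,|v|)$.

Suppose that $u,v\ge0$ and that $u$ is positive somewhere in $I_k$. Then
$$\sigma v(y_k)\ge\alpha_k\int h(|x-x_k|)u(x)dx>0.$$
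For each $x\in I_k$, the continuous function $F(x,y)v(y)$ is now positive at $y=y_k$, so $u(x)>0$. Exchanging the axes shows that $v>0$ on $J_k$. By connectivity, positivity spreads to every $I_k$ and $J_k$.

For an arbitrary signature pair, apply this to $(|u|,|v|)$. Thus $u$ and $v$ have no zeros in $I_k$ and $J_k$. The equality $\iint Fuv=\iint F|u||v|$ forces $u(x_k)v(y_k)>0$, and connectivity gives one common sign throughout. Two such functions $u$ cannot be orthogonal, so $\sigma$ is simple. ∎

## Appendix B: Proof of Theorem 1

Let $\mathcal B$ be the space of entire functions of exponential type at most $L/4$ that are bounded on $\mathbb R$. It contains the even function $g$. It also contains the odd function $rg(r)$, because $h$ is Lipschitz.

We use three classical facts about $G\in\mathcal B$ [15]. With $\|\cdot\|_\infty$ taken on $\mathbb R$ and $\mathsf z$ a standard Cauchy variable,
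$$|G(x+iy)|\le\|G\|_\infty e^{L|y|/4},\qquad\|G'\|_\infty\le\tfrac L4\|G\|_\infty,\tag{6}$$
$$\log|G(x+iy)|\le\tfrac L4|y|+\mathbb E\log\big|G(x+|y|\mathsf z)\big|.\tag{7}$$
These are the Phragmén–Lindelöf, Bernstein, and Poisson inequalities.

### A. Choice of Frequencies

For a pair of numbers, $|\cdot|$ denotes the larger modulus.

**Lemma 1** (Frequency Windows). *Let $G=(G_1,G_2)\ne0$, where each $G_j\in\mathcal B$ is even or odd. There are $\xi_n\to\infty$ and $m_n>0$ such that the functions $G(\xi_n+t)/m_n$ are bounded by $1$ on $t\ge0$ and converge there, locally uniformly, to a continuous $\Gamma=(\Gamma_1,\Gamma_2)$ with $\Gamma(0)\ne0$.*

*Proof:* Let $m(t)=\sup_{r\ge t}|G(r)|$, which is positive by analyticity. Normalize $m(0)=1$. Then $\ell=-\log m$ is non-decreasing and vanishes on $(-\infty,0]$. By (7),
$$\log|G(x+iy)|\le\tfrac L4|y|-\mathbb E\,\ell(x+|y|\mathsf z).\tag{8}$$
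Evaluating (8) at a non-real point where $G\neq0$ gives
$$\int_1^\infty\ell(t)\,t^{-2}dt<\infty.\tag{9}$$

Put $\mathsf w=1+|\mathsf z|$ and $\Phi(\xi)=\ell(\xi)-\mathbb E\,\ell(\xi-\mathsf w)\ge0$. For $T\ge2$,
$$\int_0^T\Phi=\mathbb E\int_{T-\mathsf w}^T\ell\le\ell(T)\,\mathbb E\min(\mathsf w,T)\le C\ell(T)\log T.$$
If $\Phi(\xi)>1$ for all large $\xi$, then $\ell(T)\ge T/(C\log T)$ for all large $T$, contrary to (9). Hence there are $\xi_n'\to\infty$ with $\Phi(\xi_n')\le1$.

Set $m_n=m(\xi_n')$. For $x\ge\xi_n'-1$ and $|y|\le1$, we have $x+|y|\mathsf z\ge\xi_n'-\mathsf w$, so (8) gives $|G(x+iy)|\le e^{1+L/4}m_n$. Cauchy's estimate then gives $|G'(r)|\le e^{1+L/4}m_n$ for $r\ge\xi_n'$. Choose $\xi_n\ge\xi_n'$ with $|G(\xi_n)|\ge m_n/2$. The Arzelà–Ascoli theorem supplies the required subsequence. ∎

Fix $t\ge0$ and take $\xi=\pm(\xi_n+t)$. For each $\eta$, we have $\rho\ge\xi_n$ and $\rho-\xi_n\to t$. Thus $G_j(\rho)/m_n$ is bounded by $1$ and tends to $\Gamma_j(t)$. Dominated convergence yields
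$$\frac1{2\pi m_n}\int G_j(\rho)e^{i\eta y}\hat v(\eta)\,d\eta\longrightarrow\Gamma_j(t)\,v(y),\tag{10}$$
uniformly in $y$. The same holds with $u$ in place of $v$.

### B. Elimination

Say that a pair $(S,T)$ of exponential sums *annihilates* $\Gamma$ if
$$S(\xi_n+t)\Gamma_1(t)+T(\xi_n+t)\Gamma_2(t)\to0\quad\text{for every }t\ge0.$$

**Lemma 2** (Elimination). *If $(S_1,T_1)$ and $(S_2,T_2)$ annihilate $\Gamma$, then $S_1T_2=S_2T_1$. If $\Gamma_2=0$ and $(S,0)$ annihilates $\Gamma$, then $S=0$.*

*Proof:* Write $D=S_1T_2-S_2T_1=\sum_jd_je^{-i\xi t_j}$ with distinct $t_j$. Exponential sums are bounded, so $D(\xi_n+t)\Gamma(t)\to0$. Hence $D(\xi_n+t)\to0$ on an interval $[0,t_0]$ where $\Gamma\neq0$.

Along a subsequence, $e^{-i\xi_nt_j}\to\chi_j$ with $|\chi_j|=1$. Then $\sum_jd_j\chi_je^{-itt_j}=0$ on that interval, so every $d_j$ vanishes. For the second claim, use the pair $(0,1)$. ∎

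Apply Lemma 1 to $(g,\tilde g)$. By consistency, (2), and (10), the three pairs
$$(P(\xi),-\tilde P(\xi)),\qquad(P(-\xi),-\tilde P(-\xi)),\qquad(Q(\xi),-\tilde Q(\xi))$$
annihilate $\Gamma$. Lemma 2 gives (4) and (5).

Next, $\iint\tilde Fuv=\sigma>0$. So for some $k$ and some $(x,y)$, we have $\tilde\alpha_k\tilde h(\|(x,y)-\tilde s_k\|)u(x)>0$. By monotonicity, this remains true with $y$ replaced by $\tilde y_k$. Therefore $\sigma v(\tilde y_k)=(\tilde F^{\mathrm T}u)(\tilde y_k)>0$, and $\tilde P(0)>0$. By (4), $\tilde Q(0)>0$ as well.

Finally, suppose that the sources agree but $\tilde g\ne g$. Apply Lemma 1 to $(g-\tilde g,0)$. Then $(P,0)$ annihilates $\Gamma$, so $P=0$. This contradicts $P(0)>0$. ∎

## Appendix C: Proof of Theorem 2

The function $u$ is symmetric about the abscissa of each center. A nonzero $L^2$ function cannot be periodic, so these abscissas agree. The same applies to the ordinates, and we place the common center at the origin.

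### A. A Hankel Form

Let $c_n=4^{-n}\binom{2n}n$, and let $\mathcal L_n^{(a)}$ be the Laguerre polynomials. The functions
$$\phi_n(x)=(c_n\sqrt\pi)^{-1/2}\mathcal L_n^{(-1/2)}(x^2)e^{-x^2/2},$$
$$\psi_n(x,y)=\pi^{-1/2}\mathcal L_n^{(0)}(x^2+y^2)e^{-(x^2+y^2)/2}$$
are orthonormal bases of the even functions in $L^2(\mathbb R)$ and the radial functions in $L^2(\mathbb R^2)$, respectively. The Laguerre addition formula reads
$$\psi_n(x,y)=\sum_{j=0}^n\sqrt{c_jc_{n-j}}\,\phi_j(x)\phi_{n-j}(y).\tag{11}$$

Map an even, complex-valued $f=\sum f_n\phi_n$ to $f^\sharp(z)=\sum\sqrt{c_n}f_nz^n$. This is a unitary map onto the space $\mathcal D$ with norm $\|\sum a_nz^n\|_{\mathcal D}^2=\sum|a_n|^2/c_n$. The space $\mathcal D$ lies in the Hardy space $H^2$ of the unit disc.

By (11), $\iint\psi_n(x,y)f_1(x)f_2(y)$ is the $n$th Taylor coefficient of $f_1^\sharp f_2^\sharp$. Bessel's inequality places this product in $H^2$. Write $F=\sum\beta_n\psi_n$, and define the bounded functional $\Lambda(\sum a_nz^n)=\sum\beta_na_n$ on $H^2$. Then
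$$\Lambda(f_1^\sharp f_2^\sharp)=\iint F(x,y)f_1(x)f_2(y),\qquad|\Lambda(f_1^\sharp f_2^\sharp)|\le\sigma\|f_1^\sharp\|_{\mathcal D}\|f_2^\sharp\|_{\mathcal D}.\tag{12}$$
The unit vectors $U=u^\sharp$ and $V=v^\sharp$ satisfy $\Lambda(UV)=\sigma$.

### B. Absence of a Common Inner Factor

Integration by parts and the beta integral give
$$\frac1{c_n}=1+\frac12\int_0^1(1-r^n)(1-r)^{-3/2}dr.$$
Let $\mathrm{av}_r$ denote the average over $|z|^2=r$. For every $W\in H^2$, it follows that
$$\|W\|_{\mathcal D}^2=\|W\|_{H^2}^2+\frac12\int_0^1\frac{\|W\|_{H^2}^2-\mathrm{av}_r|W|^2}{(1-r)^{3/2}}\,dr,\tag{13}$$
with a non-negative integrand.

Suppose that a non-constant inner function $\omega$ divides both $U$ and $V$. The functions $U/\omega$, $U$, and $\omega U$ have equal $H^2$ norms. Moreover,
$$|U/\omega|^2+|\omega U|^2-2|U|^2=|U/\omega|^2(1-|\omega|^2)^2,$$
which has positive average on each circle inside the disc. By (13), $\|U/\omega\|_{\mathcal D}^2+\|\omega U\|_{\mathcal D}^2<2$. Hence $\|U/\omega\|_{\mathcal D}\|\omega U\|_{\mathcal D}<1$, and likewise for $V$. Now (12) gives the contradiction
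$$\sigma^2=\Lambda\big((U/\omega)(\omega V)\big)\,\Lambda\big((\omega U)(V/\omega)\big)<\sigma^2.$$

Beurling's theorem states that a nonzero closed subspace of $H^2$ invariant under multiplication by $z$ equals $\omega H^2$ for some inner $\omega$ [16]. The functions $z^nU$ and $z^nV$, $n\ge0$, therefore span a dense subspace of $H^2$.

Since $F^{\mathrm T}u=\tilde F^{\mathrm T}u$ and $Fv=\tilde Fv$, the functionals of $F$ and $\tilde F$ agree on these functions. Hence $F=\tilde F$. ∎

## Appendix D: Proof of Theorem 3

We begin with two observations, valid for any connected sources and any consistent model. Let $\tilde X$ and $\tilde Y$ be the sets of coordinates that occur in $\tilde P$ and $\tilde Q$ with positive coefficient. Each has between $1$ and $K$ elements. All coefficients are non-negative, so (4) implies
$$X+\tilde Y=\tilde X+Y.\tag{14}$$
Moreover,
$$\tilde P=ce^{-i\xi t}P\ \text{ with }c>0\quad\Longrightarrow\quad t=0.\tag{15}$$
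Indeed, (5) then reads $|P(\xi)|^2\sin(\xi t)=0$, and $P(0)>0$.

Aligned sources are connected, with $Y=\{y_1\}$ and $|X|=K$. Two different translates of $X$ cover more than $K$ points, so (14) forces $|\tilde Y|=1$. Thus $\tilde Q=ce^{-i\xi t}Q$ for some $c>0$ and real $t$. By (4) and (15), $\tilde P=cP$ and $\tilde Q=cQ$.

After relabeling, $\tilde x_k=x_k$ and $\tilde\alpha_k>0$ for all $k$. Since $u(x_k)>0$, every $\tilde y_k$ occurs in $\tilde Q$ and so equals $y_1$. Hence $\tilde\alpha_k=c\alpha_k$, and normalization gives $c=1$. Theorem 1 gives $\tilde h=h$. ∎

## Appendix E: Proofs of Proposition 2 and Theorem 4

### A. Generic Powers

A simple isolated eigenvalue of a real-analytic self-adjoint family, and its normalized eigenvector, are locally real-analytic [17]. By Proposition 1, the non-negative signature is therefore real-analytic on the open simplex of powers. So is each $\gamma_k$, because $u(x_k)=\sigma^{-1}\int F(x_k,y)v(y)dy$, and similarly for $v(y_k)$.

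Let $\alpha_k\to1$. The signature converges to that of source $k$ alone, whose largest singular value is also simple. Then $\gamma_k$ has a positive limit, while $\gamma_l\to0$ for $l\ne k$. Each $\gamma_k-\gamma_l$ is thus a nonzero real-analytic function. Its zero set is relatively closed and has measure zero. ∎

### B. Recovery of the Coordinates

Let $\tilde\vartheta$ be consistent. By (C2), a translate of $X$ and a translate of $Y$ share at most one point.

Fix $b\in\tilde Y$. By (14), the $K$ points of $X+b$ are covered by the at most $K$ sets $a+Y$, $a\in\tilde X$. Hence $|\tilde X|=K$, and each of these sets contains exactly one point of $X+b$, a different one for each $a$. The same holds with the axes exchanged.

Write $\tilde X=\{a_k\}$ and $\tilde Y=\{b_l\}$. We have obtained unique $A_{kl}\in X$ and $B_{kl}\in Y$ with
$$A_{kl}-B_{kl}=a_k-b_l.\tag{16}$$
Each column of $A$ lists $X$, and each row of $B$ lists $Y$. From (16),
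$$A_{kl}-A_{kl'}-A_{k'l}+A_{k'l'}=B_{kl}-B_{kl'}-B_{k'l}+B_{k'l'},$$
and both sides vanish by (C2).

Thus $A_{kl}-A_{kl'}$ does not depend on $k$. Its sum over $k$ is zero, so $A_{kl}$ depends only on $k$. Likewise, $B_{kl}$ depends only on $l$. After reindexing, (16) becomes $a_k-x_k=b_l-y_l=t$ for a single number $t$.

The $K^2$ sums $x_k+y_l$ are distinct by (C2). Comparing coefficients in (4) therefore gives $\tilde P=ce^{-i\xi t}P$ and $\tilde Q=ce^{-i\xi t}Q$ with a common $c>0$. By (15), $t=0$.

### C. Pairing of the Coordinates

The competing sources must now lie at $(x_k,y_{\tau(k)})$ for a permutation $\tau$, with
$$\tilde\alpha_kv(y_{\tau(k)})=c\,p_k,\qquad\tilde\alpha_ku(x_k)=c\,q_{\tau(k)}.$$
Multiply the first equation by $u(x_k)$ and the second by $v(y_{\tau(k)})$. This gives $\gamma_k=\gamma_{\tau(k)}$, so $\tau$ is the identity by (C3). Then $\tilde\alpha_k=c\alpha_k$, and normalization gives $c=1$. Theorem 1 gives $\tilde h=h$. ∎

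## Appendix F: Proof of Theorem 5

Suppose that there are models $\vartheta_n$ with $\Delta_n=\Delta(\vartheta_n)>0$ and $\mathcal R(\vartheta_n)/\Delta_n\to0$. Since $\Delta$ is bounded, $\mathcal R(\vartheta_n)\to0$. Compactness and Theorem 4 imply $\Delta_n\to0$.

Relabel so that the identity permutation attains $\Delta_n$. Write $\Delta_n=\delta_n+\|g_n-g\|_\infty$, where $\delta_n$ is the error in the locations and powers.

### A. Linearization

Let $G_n=(g_n-g)/\Delta_n$, so that $\|G_n\|_\infty\le1$. By (6) and Montel's theorem, we may assume that $G_n$ converges locally uniformly to an even $G\in\mathcal B$. We may also assume that
$$(\alpha_k^n-\alpha_k,\ x_k^n-x_k,\ y_k^n-y_k)/\Delta_n\to(\alpha_ka_k,\ b_k,\ c_k)$$
for some real $a_k,b_k,c_k$. Normalization gives $\sum_k\alpha_ka_k=0$.

Put $\mu(\xi,\eta)=\sum_k\alpha_ke^{-i\xi x_k+i\eta y_k}$, and define $\mu_n$ similarly. By (2),
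$$\sup_\xi\left|\int\Big[\mu_nG_n(\rho)+\frac{\mu_n-\mu}{\Delta_n}g(\rho)\Big]\hat v(\eta)\,d\eta\right|\to0.\tag{17}$$
We have $|\mu_n-\mu|\le(1+\rho)\delta_n$, and $(1+\rho)g(\rho)$ is bounded. So the second term in brackets has modulus at most $C\delta_n/\Delta_n$. Dominated convergence gives, for every $\xi$,
$$\sum_k\alpha_ke^{-i\xi x_k}\int\big[G(\rho)+(a_k-i\xi b_k+i\eta c_k)g(\rho)\big]e^{i\eta y_k}\hat v(\eta)\,d\eta=0.\tag{18}$$
The same equation holds with $(x_k,b_k,v)$ and $(y_k,c_k,u)$ exchanged.

For a vector $d$, let $P_d$ and $Q_d$ be the sums (3) with the $k$th term multiplied by $d_k$.

### B. Vanishing of the Limit

*Locations.* Apply Lemma 1 to $(G(r),rg(r))$. Divide (18) by $m_n$, and take $\xi=\pm(\xi_n+t)$. The factors $\xi/\rho$, $\eta/\rho$, and $1/\rho$ tend boundedly to $\pm1$, $0$, and $0$. As in (10), the pairs
$$(P(\xi),-iP_b(\xi)),\qquad(P(-\xi),iP_b(-\xi)),\qquad(Q(\xi),-iQ_c(\xi))$$
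annihilate $\Gamma$. Lemma 2 gives
$$PQ_c=QP_b,\qquad P(\xi)P_b(-\xi)+P(-\xi)P_b(\xi)=0.$$
The sums $x_k+y_l$ are distinct, so the first identity gives $b_k=c_l$ for all $k,l$. The second, at $\xi=0$, shows that this common value is zero.

*Powers.* With $b=c=0$, apply Lemma 1 to $(G,g)$. Now $(P,P_a)$ and $(Q,Q_a)$ annihilate the new limit $\Gamma$, so $PQ_a=QP_a$. Hence the $a_k$ are all equal, and $\sum_k\alpha_ka_k=0$ makes them zero.

*Law.* If $G\ne0$, apply Lemma 1 to $(G,0)$. Then (18) and Lemma 2 give $P=0$, which is false. Thus $G=0$.

### C. Exclusion of Escape to High Frequencies

We now know that $\delta_n/\Delta_n\to0$, so $\|G_n\|_\infty\to1$. Choose $\xi_n\ge0$ with $|G_n(\xi_n)|\ge1/2$. Since $G_n\to0$ locally uniformly, $\xi_n\to\infty$. By Bernstein's inequality, a subsequence of $G_n(\xi_n+t)$ converges locally uniformly to a continuous function $\Gamma_0$ with $\Gamma_0(0)\ne0$. We may assume also that $e^{-i\xi_nx_k^n}\to\chi_k$.

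Take $\xi=\xi_n+t$ in (17). The second term in brackets tends to zero uniformly. The argument for (10) gives
$$\Gamma_0(t)\sum_kp_k\chi_ke^{-itx_k}=0,\qquad t\ge0.$$
This is impossible, because the $x_k$ are distinct and $p_k\chi_k\ne0$. ∎

## Appendix G: Proof of Theorem 6

Put $\varepsilon=\sqrt{\log N}/N$. All functions of one variable below are supported in $[-L/2,L/2]$. Uniformly over $\Theta$,
$$\|f\|_\circ\le\sqrt L\,\|f\|_2,\qquad\|\tilde Ff\|_2+\|\tilde F^{\mathrm T}f\|_2\le C\|f\|_\circ.\tag{19}$$
The second bound follows from Parseval's identity. Indeed, the sections of $\tilde F$ are uniformly Lipschitz with bounded support, so their Fourier transforms are bounded in $L^1$.

### A. The Sampling Error

Let $\mathsf F$ be the kernel equal, on each cell, to the measurement in that cell. Its signature is $(\lambda,\mathsf u,\mathsf v)$. Write $\mathsf E=\mathsf F-F=B+\mathsf Z$, where $\mathsf Z$ equals $\mathsf n_{jl}$ on cell $(j,l)$ and $|B|\le\sqrt2K_hL/N$.

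An $N\times N$ matrix of independent, centered, uniformly bounded entries has norm at most $C\sqrt N$ with probability at least $1-2e^{-N/C}$ [18]. On this event,
$$\|\mathsf E\|\le CN^{-1/2}.\tag{20}$$

Let $v_l$ be the integral of $v$ over the $l$th grid interval, so that $\sum_lv_l^2\le L/N$. Then
$$\|\mathsf Zv\|_\circ\le\frac LN\sup_\theta\Big|\sum_{j,l}\mathsf n_{jl}v_le^{-ij\theta}\Big|.$$
By Bernstein's inequality for trigonometric polynomials, the supremum is at most twice the maximum over $8N$ equally spaced angles. At each angle, the squared moduli of the coefficients of the $\mathsf n_{jl}$ sum to at most $L$. Hoeffding's inequality and a union bound make the maximum at most $C\sqrt{\log N}$, with probability at least $1-N^{-3}$.

The same applies to $\mathsf Z^{\mathrm T}u$. Hence, for large $N$ and with probability at least $1-1/M$, both (20) and the following bound hold:
$$\|\mathsf Ev\|_\circ+\|\mathsf E^{\mathrm T}u\|_\circ\le C\varepsilon.\tag{21}$$

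### B. Perturbation of the Signature

Define
$$T=\begin{pmatrix}0&F\\F^{\mathrm T}&0\end{pmatrix},\quad\mathsf S=\begin{pmatrix}0&\mathsf E\\\mathsf E^{\mathrm T}&0\end{pmatrix},\quad w=\frac{(u,v)}{\sqrt2},\quad\mathsf e=\frac{(\mathsf u,\mathsf v)}{\sqrt2}-w.$$
For pairs of functions, $\|\cdot\|_\circ$ is the sum of the two norms.

The largest eigenvalue $\sigma$ of $T$ is simple and isolated. The Weyl and Davis–Kahan inequalities [19] therefore give $|\lambda-\sigma|+\|\mathsf e\|_2\le C\|\mathsf S\|$, after a common sign change of $(\mathsf u,\mathsf v)$ that does not affect $\mathscr P$. Subtracting the eigenvalue equations gives
$$(\sigma-T)\mathsf e=\mathsf Sw-(\lambda-\sigma)w+\big[\mathsf S\mathsf e-(\lambda-\sigma)\mathsf e\big].\tag{22}$$
By (20), the bracket has $L^2$ norm at most $C/N$.

By (19) and (21), $|\langle\mathsf Sw,w\rangle|=\sigma^{-1}|\langle T\mathsf Sw,w\rangle|\le C\varepsilon$. Taking the inner product of (22) with $w$ gives $|\lambda-\sigma|\le C\varepsilon$. Hence $\mathsf f=(\sigma-T)\mathsf e$ satisfies $\|\mathsf f\|_\circ\le C\varepsilon$.

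Now $(\sigma-T)T\mathsf e=T\mathsf f$ has $L^2$ norm at most $C\varepsilon$, by (19). The spectral gap bounds the component of $T\mathsf e$ orthogonal to $w$ by $C\varepsilon$. Its component along $w$ is $\sigma\langle\mathsf e,w\rangle=-\sigma\|\mathsf e\|_2^2/2$, of modulus at most $C/N$. Since $\sigma\mathsf e=\mathsf f+T\mathsf e$, we conclude that
$$|\lambda-\sigma|+\|\mathsf u-u\|_\circ+\|\mathsf v-v\|_\circ\le C\varepsilon.\tag{23}$$

### C. The Estimation Error

By (19) and (23), the objective of $\mathscr P$ differs from $\mathcal R$ by at most $C\varepsilon$, uniformly on $\Theta$. Since $\mathcal R$ vanishes at the true model, every minimizer has $\mathcal R(\tilde\vartheta)\le C\varepsilon$. Theorem 5 gives $\Delta(\tilde\vartheta)\le C\varepsilon$, which proves the first bound.

For the second, split Plancherel's integral at frequency $r_0$. The low frequencies contribute at most $Cr_0^2\varepsilon^2$. Both laws are Lipschitz with bounded support, so the high frequencies contribute at most $Cr_0^{-2}$. Taking $r_0^2=1/\varepsilon$ gives a total of $C\varepsilon$. ∎
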